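# A Converse Exact Penalty Result for Mathematical Programs with Summed Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The tailored penalty function for a mathematical program with vanishing constraints (MPVC) is exact under MPVC-generalized pseudonormality, but also under weaker conditions. We find an exactness property for which pseudonormality is necessary as well. Sum the constraint functions over $N$ copies of the variable. Let $\alpha_N$ be the threshold above which the penalty is exact at all local minimizers near a given feasible point, for all normalized separable objectives. Pseudonormality keeps $\alpha_N$ bounded. If no vanishing constraint is biactive, in particular for standard nonlinear programs, the converse holds. If in addition the constraint gradients are Lipschitz, there is a gap: growth $O(N/(\log N)^{1+\eta})$ with $\eta>0$ forces boundedness on a smaller neighborhood, whereas growth $O(N/\log N)$ does not. With biactive constraints, the same criteria characterize pseudonormality when applied to finitely many shifted systems. Without the shifts the gap disappears, and every rate $N^\beta$ with $0<\beta\le1$ occurs.

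**Keywords:** Mathematical programs with vanishing constraints, Pseudonormality, Exact penalty, Separable problems

## 1. Introduction

A *mathematical program with vanishing constraints* has the form

$$\begin{aligned}\min\quad&f(x)\\ \text{s.t.}\quad&g(x)\le0,\quad h(x)=0,\\&H_i(x)\ge0,\quad G_i(x)H_i(x)\le0,\quad i=1,\dots,m,\end{aligned}\tag{1.1}$$

with $C^1$ data $f:R^n\to R$, $g:R^n\to R^p$, $h:R^n\to R^l$ and $G,H:R^n\to R^m$. Its constraints say that $F(x)\in\Lambda$, where

$$F=\big(g,h,(G_i,H_i)_{i=1}^m\big),\qquad\Lambda=(-\infty,0]^p\times\{0\}^l\times C^m,\qquad C=\{(a,b):b\ge0,\ ab\le0\}.$$

We write $r(y)$ for the $l_1$-distance from $y$ to the closed cone $\Lambda$.

Hoheisel, Kanzow and Outrata [1] introduced the tailored penalty function $f+\alpha\,r\circ F$ and proved it exact under MPVC-MFCQ. Hu, Zhang, Chen and Tang [2] weakened the hypothesis to MPVC-generalized pseudonormality, a condition modelled on those of Bertsekas and Ozdaglar [3] and Kanzow and Schwartz [4]. Nath and Khare [5] then showed that quasinormality suffices. So does directional quasinormality, by the error bounds of Bai, Ye and Zhang [6] and Benko, Červinka and Hoheisel [7]. Does pseudonormality give any exactness that these weaker conditions do not?

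The inequality that defines pseudonormality can be added over several points. This suggests testing it on

$$\min\ \sum_{j=1}^Nf_j(z_j)\qquad\text{s.t.}\qquad F_N(z):=\sum_{j=1}^NF(z_j)\in\Lambda,\tag{1.2}$$

where $z=(z_1,\dots,z_N)\in(R^n)^N$. As in dispatch models, $N$ units of one type have individual costs, and only their total output is constrained. Problem (1.2) is again an MPVC. We denote its feasible set by $X_N$. Its tailored penalty function is

$$P_\alpha^N(z)=\sum_{j=1}^Nf_j(z_j)+\alpha\,r(F_N(z)).$$

We ask how fast $\alpha$ must grow with $N$ when all units stay near a feasible point $x^*$ of (1.1).

In this paper, we show that pseudonormality allows a parameter independent of $N$ (Theorem 3.1). The main results are the converses, for points without biactive vanishing constraints. If pseudonormality fails there, the parameter must tend to infinity (Theorem 3.2). If moreover $F'$ is Lipschitz, the parameter cannot be bounded by any nondecreasing $\omega(N)$ with $\sum\omega(N)/N^2<\infty$ (Theorem 3.3). Example 2 shows that this series criterion is sharp among regular majorants. Corollary 3.1 deduces a characterization of pseudonormality at an arbitrary feasible point, using shifts of the biactive constraints. Examples 3 and 4 show that the shifts cannot be omitted.

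The results of [1]–[7] quoted above are sufficient conditions for a single problem. Least exact parameters of a fixed problem are studied in [8], and exact penalties for decomposable problems in [9]. To our knowledge, the converse and the gap are new even for standard nonlinear programs.

## 2. Some Properties of the Tailored Penalty for MPVC

Fix a feasible point $x^*$ of (1.1). We write $|\cdot|$ for the Euclidean norm, $B_\varepsilon$ for the open ball of radius $\varepsilon$ about $x^*$, $F'$ for the Jacobian, and $t^+=\max\{t,0\}$. The index sets $I_{+-},I_{+0},I_{0+},I_{0-},I_{00}$ record the signs of $H_i(x^*)$ and $G_i(x^*)$, in this order. Indices in $I_{00}$ are *biactive*.

Let $M$ be the cone of vectors $\zeta=(\lambda,\mu,(\nu_i,-\gamma_i)_{i=1}^m)$ such that

- $\lambda\ge0$, and $\lambda_i=0$ if $g_i(x^*)<0$;
- $\nu\ge0$, and $\nu_i=0$ if $G_i(x^*)\ne0$;
- $\gamma_i=0$ if $H_i(x^*)>0$, $\gamma_i\ge0$ on $I_{0-}$, and $\gamma_i\nu_i=0$ on $I_{00}$.

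Put $M^0=\{\zeta\in M:F'(x^*)^T\zeta=0\}$. For $\zeta\in M^0$, the function $\langle\zeta,F\rangle$ and its gradient vanish at $x^*$.

**Definition 2.1** [2] *The point $x^*$ is (MPVC-generalized) pseudonormal if, for each $\zeta\in M^0$, we have $\langle\zeta,F(x)\rangle\le0$ for all $x$ near $x^*$.*

Since $M^0$ is a finite union of finitely generated cones, one neighborhood then serves for all $\zeta\in M^0$. The weaker *quasinormality* [5] only excludes a nonzero $\zeta\in M^0$ together with a sequence $x^k\to x^*$ such that $\zeta_iF_i(x^k)>0$ whenever $\zeta_i\neq0$.

**Definition 2.2** *Let $\alpha_N(\varepsilon)\in[0,\infty]$ be the infimum of all $\alpha>0$ with the following property. For all $C^1$ functions $f_1,\dots,f_N$, every local minimizer $z\in B_\varepsilon^N$ of (1.2) with $\max_j|\nabla f_j(z_j)|\le1$ is a local minimizer of $P^N_\alpha$.*

Every $\alpha>\alpha_N(\varepsilon)$ has this property, and shrinking $\varepsilon$ does not increase $\alpha_N(\varepsilon)$.

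We use the limiting subdifferential $\partial$ and the following rule [10, 10.1, 10.6, 10.10]. If $q$ is locally Lipschitz, $\Psi$ is $C^1$, and $x$ is a local minimizer of $q+r\circ\Psi$, then

$$0\in\partial q(x)+\Psi'(x)^T\partial r(\Psi(x)).\tag{2.1}$$

**Lemma 2.1** *(i) The map $\partial r$ has finitely many values, each a compact subset of the unit $l_\infty$-ball, and $\partial r(ty)=\partial r(y)$ for $t>0$.*

*(ii) If $\xi\in\partial r(y)$, then $\langle\xi,y\rangle=r(y)$.*

*(iii) For $y$ near $F(x^*)$, we have $\partial r(y)\subset M$.*

**Proof.** The function $r$ is a separable sum of terms $t^+$, $|t|$ and

$$\operatorname{dist}_C(a,b)=\max\{0,-b,\min\{a,b\}\}.$$

By [2, Lemma 3.2], the subdifferential of the last term is as follows.

- For $b<0$, it is $\{(0,-1)\}$.
- For $b>0$, it is $\{0\}$, $[0,1]\times\{0\}$, $\{(1,0)\}$, $\{(1,0),(0,1)\}$ or $\{(0,1)\}$, according as $a<0$, $a=0$, $0<a<b$, $a=b$ or $a>b$.
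- For $b=0$, it is $\{0\}\times[-1,0]$ if $a<0$, $\{0\}\times[-1,1]$ if $a>0$, and $(\{0\}\times[-1,1])\cup([0,1]\times\{0\})$ if $a=0$.

All three assertions follow term by term. ■

The next lemma is a form of Clarke's penalization principle [11].

**Lemma 2.2** *Let $\kappa>0$. Suppose that for every $\bar z\in X_N\cap B_\varepsilon^N$ and all $z$ near $\bar z$, there is $z'\in X_N$ with $\sum_j|z_j'-z_j|\le\kappa\,r(F_N(z))$. Then $\alpha_N(\varepsilon)\le\kappa$.*

**Proof.** Let $\alpha>\kappa$, and let $\bar z$ be a local minimizer as in Definition 2.2. Each $f_j$ is $(\alpha/\kappa)$-Lipschitz near $\bar z_j$, and $z'\to\bar z$ as $z\to\bar z$. Hence $\sum f_j(\bar z_j)\le\sum f_j(z'_j)\le P_\alpha^N(z)$ for $z$ near $\bar z$. ■

**Lemma 2.3** *Let $I_{00}=\emptyset$. There is $\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$, all $N$ and all $z\in X_N\cap B_\varepsilon^N$.*

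*(i) We have $(z,x^*)\in X_{N+1}$, and $\sum_j\langle\zeta,F(z_j)\rangle\le0$ for all $\zeta\in M$.*

*(ii) Let $z$ be a local minimizer of (1.2), with each $f_j$ of class $C^1$ near $z_j$. Let $L=\max_j|\nabla f_j(z_j)|$ and $\alpha>\alpha_N(\varepsilon)$. Then there is $\xi$ with $\|\xi\|_\infty\le\alpha L$ such that*

$$\nabla f_j(z_j)+F'(z_j)^T\xi=0\qquad\text{for all }j,\tag{2.2}$$

$$\langle\xi,F_N(z')-F_N(z)\rangle\le\alpha L\,r(F_N(z'))\qquad\text{for all }z'\in B_\varepsilon^N.\tag{2.3}$$

**Proof.** On a small open ball $U$ about $F(x^*)$, the $i$th term $\operatorname{dist}_C(a,b)$ equals $0$, $a^+$, $|b|$ or $(-b)^+$, for $i$ in $I_{+-}$, $I_{+0}$, $I_{0+}$ or $I_{0-}$ respectively. Thus $r$ is convex on $U$, the set $\Lambda\cap U$ is convex, and $\langle\zeta,y\rangle\le0$ for $\zeta\in M$ and $y\in\Lambda\cap U$. Choose $\varepsilon_0$ with $F(B_{\varepsilon_0})\subset U$. Then $F_N(B_\varepsilon^N)\subset NU$, and (i) follows because $\Lambda$ is a cone.

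In (ii), take $\xi=0$ if $L=0$. Otherwise $z$ is a local minimizer of $\sum f_j+\alpha L\,r\circ F_N$. Rule (2.1) gives $\xi\in\alpha L\,\partial r(F_N(z))$ satisfying (2.2). Since $r$ is convex on $NU$, the subgradient inequality gives (2.3). ■

## 3. A Converse Exact Penalty Result for MPVC

We begin with sufficiency. The proof is the usual subdifferential argument for error bounds (compare [4, 7]), arranged so that one unit removes the whole violation.

**Theorem 3.1** *If $x^*$ is pseudonormal, then $\sup_N\alpha_N(\varepsilon)<\infty$ for some $\varepsilon>0$.*

**Proof.** Choose $\varepsilon_1>0$ so small that every $y\in W:=\operatorname{conv}F(B_{\varepsilon_1})$ satisfies $\partial r(y)\subset M$ and $\langle\zeta,y\rangle\le0$ for all $\zeta\in M^0$. Put

$$\Xi=\bigcup\{\partial r(y):y\in W,\ r(y)>0\}.$$

By Lemma 2.1, $\Xi$ is a compact subset of $M$ that does not meet $M^0$. So there are $\sigma>0$ and $\varepsilon\in(0,\varepsilon_1]$ such that

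$$|F'(x)^T\xi|>\sigma\qquad\text{for all }x\in B_\varepsilon,\ \xi\in\Xi.$$

Let $\bar z\in X_N\cap B_\varepsilon^N$. For $z$ near $\bar z$, let $u$ minimize the coercive function

$$u\mapsto r\Big(F(u)+\sum_{j\ge2}F(z_j)\Big)+\sigma|u-z_1|.$$

Then $|u-z_1|\le r(F_N(z))/\sigma$, so $u\in B_\varepsilon$ when $z$ is close enough to $\bar z$. The point $z'=(u,z_2,\dots,z_N)$ therefore satisfies $F_N(z')/N\in W$. If $z'$ were infeasible, (2.1) would give $\xi\in\Xi$ with $|F'(u)^T\xi|\le\sigma$. Hence $z'\in X_N$, and Lemma 2.2 yields $\alpha_N(\varepsilon)\le1/\sigma$. ■

For the converses we translate so that $x^*=0$. Both proofs show that one unit can be placed at any prescribed point near $0$, while the others restore feasibility with a negligible nonlinear contribution.

**Theorem 3.2** *Let $I_{00}=\emptyset$. If $x^*$ is not pseudonormal, then $\alpha_N(\varepsilon)\to\infty$ as $N\to\infty$, for every $\varepsilon>0$.*

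**Proof.** Suppose that $\alpha_N(\varepsilon)<\alpha<\infty$ for infinitely many $N$. We prove pseudonormality. Shrink $\varepsilon$ so that $\varepsilon\le\varepsilon_0$ and

$$|(F'(x)-F'(x'))^T\xi|\le\frac{\|\xi\|_\infty}{2\alpha}\qquad\text{for all }x,x'\in B_\varepsilon\text{ and all }\xi.\tag{3.1}$$

Fix $a$ with $0<|a|<\varepsilon/2$. For $N\ge2$ as above, put $t=9|a|/(N-1)$, and let $z$ minimize

$$t|z_1-a|+\frac12\sum_{j\ge2}|z_j|^2$$

over $X_N$. Comparison with $0\in X_N$ gives

$$|z_1-a|\le|a|,\qquad\sum_{j\ge2}|z_j|^2\le2t|a|=\frac{18|a|^2}{N-1}.\tag{3.2}$$

In particular, $z\in B_\varepsilon^N$ for large $N$.

Suppose $z_1\ne a$. Then Lemma 2.3(ii) applies with $L\ge t$. By (2.2) and (3.1), the vectors $\nabla f_j(z_j)$ differ pairwise by at most $L/2$. One of them has norm $L$, so $|z_j|\ge t/2$ for all $j\ge2$. Then (3.2) gives $t\le8|a|/(N-1)$, a contradiction. Thus $z_1=a$.

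Let $\zeta\in M^0$ and $\psi=\langle\zeta,F\rangle$. Lemma 2.3(i) gives

$$\psi(a)\le-\sum_{j\ge2}\psi(z_j).$$

By (3.2), $\max_{j\ge2}|z_j|\to0$ and $\sum_{j\ge2}|z_j|\le\sqrt{18}\,|a|$. Since $\psi(x)=o(|x|)$, the right side tends to $0$. Hence $\psi\le0$ on $B_{\varepsilon/2}$. ■

For the gap theorem we need an auxiliary result. Assume that $I_{00}=\emptyset$ and that $F'$ is Lipschitz on $B_\varepsilon$, where $\varepsilon\le\varepsilon_0$. Choose $K>0$ such that, for $x,x'\in B_\varepsilon$ and all $\xi$,

$$\begin{aligned}|(F'(x)-F'(x'))^T\xi|&\le K\|\xi\|_\infty|x-x'|,\\ \|F(x')-F(x)-F'(x)(x'-x)\|_1&\le K|x'-x|^2.\end{aligned}\tag{3.3}$$

Put $c=\min\{\varepsilon/2,1/(2K)\}$. We use $N+1$ units, numbered $0,\dots,N$. For $w=(u,v)\in R^{2n}$, define

$$E_Nw=\Big(u,\frac vN,\dots,\frac vN\Big),\qquad\rho_N(w)=r(F_{N+1}(E_Nw)),\qquad Y_N=\{w:\rho_N(w)=0\}.$$

The hypothesis on $\alpha_{N+1}$ concerns $X_{N+1}$, and the next lemma transfers it to the slice $Y_N$. Its final step is the standard uniqueness argument for sets of positive reach [12].

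**Lemma 3.1** *In this setting, let $\alpha\ge1$, $\alpha>\alpha_{N+1}(\varepsilon)$ and $\delta=c/\alpha$. Suppose that $|w|<\varepsilon/2$, that $E_Nw$ is within Euclidean distance $\delta$ of $X_{N+1}$, and that $4\alpha\rho_N(w)\le\delta$. Then $w$ has a unique nearest point $\pi_N(w)$ in $Y_N$, and*

$$|\pi_N(w)-w|\le2\alpha\rho_N(w).$$

**Proof.** For $1\le t\le N$, put $|e|_t^2=|e_0|^2+t\sum_{j\ge1}|e_j|^2$. Let $D(t)$ be the distance from $E_Nw$ to $X_{N+1}$ in this norm. The function $D$ is continuous, and $D(1)\le\delta$.

Consider any $t$ with $D:=D(t)\le\delta$. Let $z$ be a nearest point and $e=E_Nw-z$. Then $z\in B_\varepsilon^{N+1}$, and $z$ minimizes the separable function $\frac12|\cdot-E_Nw|_t^2$ over $X_{N+1}$. Lemma 2.3(ii) gives $\xi$ with

$$e_0=F'(z_0)^T\xi,\qquad te_j=F'(z_j)^T\xi\quad(j\ge1),\qquad\|\xi\|_\infty\le\alpha L,\tag{3.4}$$

where $L=\max\{|e_0|,t|e_1|,\dots,t|e_N|\}\le\sqrt t\,D$.

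For $i,j\ge1$ we have $z_i-z_j=e_j-e_i$. Hence (3.3) gives

$$t|e_i-e_j|\le K\alpha\sqrt t\,\delta\,|e_i-e_j|\le\tfrac12\sqrt t\,|e_i-e_j|.$$

So $e_1=\dots=e_N$, and $z$ lies in the range of $E_N$. Since $t\le N$, we now have $t|e_1|\le\sqrt{tN}\,|e_1|\le D$. This improves the bound on $L$ to $L\le D$.

By (3.4), (3.3) and (2.3),

$$D^2=\Big\langle\xi,\sum_jF'(z_j)e_j\Big\rangle\le\alpha D\rho_N(w)+K\alpha D\sum_j|e_j|^2\le\alpha D\rho_N(w)+\tfrac12D^2.$$

Thus $D(t)\le\delta$ implies $D(t)\le2\alpha\rho_N(w)\le\delta/2$. By continuity, this bound holds for all $t\in[1,N]$.

Take $t=N$. We have $|E_Nw-E_Nw'|_N=|w-w'|$, and all nearest points lie in the range of $E_N$. They therefore correspond exactly to the nearest points of $w$ in $Y_N$, which proves the estimate.

Finally, let $z'$ be another nearest point and $\Delta=z'-z$. From $|e-\Delta|_N=|e|_N$, together with (3.4), (3.3) and (2.3), we get

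$$|\Delta|_N^2=2\Big\langle\xi,\sum_jF'(z_j)\Delta_j\Big\rangle\le2K\alpha D\,|\Delta|_N^2\le\tfrac12|\Delta|_N^2.$$

Hence $z'=z$. ■

We now add units one at a time and project after each addition, in the manner of Moreau's catching-up scheme [13].

**Theorem 3.3** *Let $I_{00}=\emptyset$, and let $F'$ be Lipschitz near $x^*$. Let $\omega$ be a positive nondecreasing sequence with*

$$\sum_{N\ge1}\frac{\omega(N)}{N^2}<\infty.\tag{3.5}$$

*If, for some $\varepsilon>0$, we have $\alpha_N(\varepsilon)\le\omega(N)$ for all large $N$, then $x^*$ is pseudonormal. Consequently $\sup_N\alpha_N(\varepsilon')<\infty$ for some $\varepsilon'>0$.*

**Proof.** Shrink $\varepsilon$ so that the setting of Lemma 3.1 applies. Put $\kappa_N=1+\omega(N+1)$, and choose $N_0\ge1$ with $\kappa_N>\alpha_{N+1}(\varepsilon)$ for $N\ge N_0$. Let $\tau=\sum_{N\ge1}\kappa_N/N^2\in[1,\infty)$. Monotonicity gives

$$\kappa_N/N\le\kappa_N\sum_{k\ge N}k^{-2}\le\tau.$$

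Set

$$q=3N_0,\qquad R=\min\Big\{\frac c{q\tau},\ \frac1{4Kq^2\tau}\Big\}.$$

On the ball $|b|\le R$, define $w_{N_0-1}(b)=(b,-b)$. We construct continuous maps $w_N$ from this ball to $Y_N$, for $N\ge N_0$, such that

$$|w_N(b)-w_{N-1}(b)|\le2Kq^2R^2\,\frac{\kappa_N}{N^2}.\tag{3.6}$$

The right sides sum to at most $R/2$.

Suppose the maps are defined up to index $N-1$, and write $w=w_{N-1}(b)=(u,v)$. Then $|w|\le(\sqrt2+\frac12)R<2R<\varepsilon/2$. We claim that some $\hat z\in X_{N+1}$ satisfies

$$|E_Nw-\hat z|\le\frac{qR}N,\qquad\rho_N(w)\le K|E_Nw-\hat z|^2.\tag{3.7}$$

For $N=N_0$, take $\hat z=0$. The distance is at most $\sqrt2R$. The components of $E_Nw$ sum to $0$, so the linear terms cancel when each summand is expanded at $0$ by (3.3). This gives (3.7).

For $N>N_0$, take $\hat z=(E_{N-1}w,0)$, which is feasible by Lemma 2.3(i). Then

$$|E_Nw-\hat z|^2=\frac{|v|^2}{N(N-1)}\le\frac{8R^2}{N^2}.$$

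The two points agree in unit $0$, and their other components have the same sum $v$. So the linear terms cancel when these summands are expanded at $v/N$. This again gives (3.7).

By the choice of $R$,

$$\frac{qR}N\le\frac c{\tau N}\le\frac c{\kappa_N},\qquad4\kappa_N\rho_N(w)\le\frac{R\kappa_N}{\tau N^2}\le\frac RN\le\frac c{\kappa_N}.$$

Lemma 3.1 therefore applies with $\alpha=\kappa_N$, and $w_N=\pi_N\circ w_{N-1}$ satisfies (3.6). This map is continuous, because projection onto a closed set is continuous on the set where it is single-valued. The induction is complete.

Write $w_N=(u_N,v_N)$. We have $|u_N(b)-b|\le R/2$ and $|v_N(b)|\le2R$. Fix $a$ with $|a|\le R/2$. The map $b\mapsto a+b-u_N(b)$ sends the ball $|b|\le R$ into itself. By Brouwer's theorem, $u_N(b)=a$ for some $b$. Hence for every $N\ge N_0$ there is $v$ with $|v|\le2R$ and $(a,v)\in Y_N$.

Let $\zeta\in M^0$ and $\psi=\langle\zeta,F\rangle$. Lemma 2.3(i) and (3.3) give

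$$\psi(a)\le-N\psi(v/N)\le\frac{4K\|\zeta\|_\infty R^2}{N}.$$

Letting $N\to\infty$ shows that $\psi\le0$ on $B_{R/2}$. So $x^*$ is pseudonormal, and Theorem 3.1 gives the last assertion. ■

**Remark 3.1** *Let $I_{00}=\emptyset$, and let $F'$ be Lipschitz near $x^*$. Then either $\alpha_N(\varepsilon)$ is bounded for some $\varepsilon>0$, or*

$$\limsup_{N\to\infty}\ \alpha_N(\varepsilon)\,\frac{(\log N)^{1+\eta}}N=\infty\qquad\text{for all }\varepsilon,\eta>0.$$

To treat biactive constraints, let $I\subset I_{00}$. Form $F^I$ from $F$ by adding $1$ to $G_i$ for $i\in I$, and to $H_i$ for $i\in I_{00}\setminus I$. The point $x^*$ remains feasible. Let $\alpha_N^I(\varepsilon)$ be the threshold of Definition 2.2 for $F^I$.

**Corollary 3.1** *For any feasible point $x^*$ of (1.1), the following are equivalent.*

*(i) The point $x^*$ is MPVC-generalized pseudonormal.*

*(ii) There is $\varepsilon>0$ with $\sup_N\alpha^I_N(\varepsilon)<\infty$ for every $I\subset I_{00}$.*

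*If $F'$ is Lipschitz near $x^*$, they are also equivalent to the following.*

*(iii) There are $\varepsilon>0$ and a positive nondecreasing $\omega$ satisfying (3.5) such that $\alpha_N^I(\varepsilon)\le\omega(N)$ for every $I\subset I_{00}$ and all large $N$.*

**Proof.** The system $F^I$ has no biactive index at $x^*$. Its multiplier cone $M^I$ consists of those $\zeta\in M$ with $\nu_i=0$ on $I$ and $\gamma_i=0$ on $I_{00}\setminus I$. Hence $M=\bigcup_IM^I$, and $\langle\zeta,F^I\rangle=\langle\zeta,F\rangle$ for $\zeta\in M^I$. So $x^*$ is pseudonormal for $F$ if and only if it is pseudonormal for every $F^I$. Apply Theorems 3.1–3.3 to each $F^I$. ■

The following examples mark the limits of these results. In all of them $x^*=0$.

**Example 1.** Quasinormality does not suffice in Theorem 3.1. Let $n=1$, $g(x)=x+x^2$ and $h(x)=x$. The cone $M^0$ is generated by $(1,-1)$, and $g,h$ have the same sign near $0$. So $0$ is quasinormal. However, $X_2=\{0\}$. For $f_1(x)=x$ and $f_2(x)=-x$, we have $P^2_\alpha(-t,t)=-2t+2\alpha t^2<0$ for small $t>0$. Thus $\alpha_2(\varepsilon)=\infty$ for every $\varepsilon$.

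The next two examples use a function of the form

$$\varphi(x)=-x^2\quad(x\le0),\qquad\varphi(x)=x^2\theta(x)\quad(0<x\le1),\tag{3.8}$$

where $\theta$ is positive and increasing, with $\theta(0+)=0$. We extend $\varphi$ by its tangent line for $x>1$.

**Lemma 3.2** *Let $x_1,\dots,x_N\in(-1,1)$ be not all zero, with $\sum x_j=0$ and $\sum\varphi(x_j)\ge0$. Put $t=\max_jx_j>0$. Then $\theta(t)\ge1/N$, and $-t\theta(t)\le x_k<0$ for some $k$.*

**Proof.** Let $A=\sum_{x_j>0}x_j=\sum_{x_j<0}|x_j|\ge t$. The hypothesis gives $\sum_{x_j<0}x_j^2\le At\theta(t)$. The left side is at least $A^2/N\ge At/N$, and also at least $A\min_{x_j<0}|x_j|$. ■

**Example 2.** Condition (3.5) is sharp. Let $\omega\in C^1[1,\infty)$ be nondecreasing, with $\omega(t)/t$ nonincreasing, and suppose that

$$t^{2/3}\le\omega(t)\le t,\qquad\sum_N\frac{\omega(N)}{N^2}=\infty.$$

One such function is $\omega(t)=t/(1+\frac13\log t)$. We construct a standard nonlinear program with Lipschitz constraint gradients that is quasinormal but not pseudonormal at $0$, and satisfies

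$$\alpha_N(1/2)\le13\,\omega(N)\qquad\text{for all }N.$$

For $0<x\le1$, define $T=T(x)\ge1$ by

$$\frac1x=1+\int_1^{T}\frac{\omega(t)}{t^2}\,dt.$$

This is possible because the integral diverges. Use $\theta=1/T$ in (3.8). Then $x^2\theta'(x)=1/\omega(T)$ and $1/x\le1+\log T$. For $0<x<1$,

$$\varphi'(x)=2x\theta(x)+\frac1{\omega(T)},\qquad\varphi''(x)=2\theta(x)+\frac2{x\,\omega(T)}+\frac{T^2\omega'(T)}{x^2\omega(T)^3}.$$

Since $0\le\omega'(T)\le\omega(T)/T$, we get

$$0\le\varphi''(x)\le2+2(1+\log T)T^{-2/3}+(1+\log T)^2T^{-1/3}.$$

The right side is bounded and $\varphi'(0+)=0$, so $\varphi'$ is Lipschitz. Also $|\varphi'|\le2$ on $(-\frac12,\frac12)$.

Take $g(x)=x+\varphi(x)$ and $h(x)=x$. As in Example 1, the origin is quasinormal. It is not pseudonormal, because $g(x)-h(x)>0$ for $x>0$. With $S=\sum z_j$ and $\Phi=\sum\varphi(z_j)$, the residual of (1.2) is

$$\rho=|S|+(S+\Phi)^+\ge\max\{|S|,\Phi\}.$$

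Let $\bar z\in X_N\cap B_{1/2}^N$, and let $z$ be near $\bar z$, with residual $\rho$. Subtract $S$ from $z_1$. This moves $z$ by at most $\rho$ and gives $S=0$ and $\Phi\le3\rho$.

If $\Phi(\bar z)<0$, the new point is feasible by continuity. If $\bar z=0$, it is feasible by Lemma 3.2, since $\theta(0+)=0$.

Otherwise Lemma 3.2 applies to $\bar z$. With $\bar z_i=t=\max_j\bar z_j$ and $k$ as in that lemma,

$$\varphi'(\bar z_i)-\varphi'(\bar z_k)\ge\frac1{\omega(T(t))}\ge\frac1{\omega(N)}.$$

Near $\bar z$, lowering $z_i$ and raising $z_k$ by equal amounts therefore keeps $S=0$ and lowers $\Phi$ at rate at least $1/(2\omega(N))$. Moving each by $6\omega(N)\rho$ gives a feasible point. The total displacement is at most $13\omega(N)\rho$, and Lemma 2.2 gives the bound.

**Example 3.** Theorem 3.2 fails with a biactive constraint. For $(x,y)\in R^2$, let $g=x-y^2$, $G=y^2$ and $H=x$. The multiplier with $\nu=1$ and $\lambda=\gamma=0$ shows that $0$ is not even quasinormal. With $S=\sum x_j$ and $Y=\sum y_j^2$, however, the residual of (1.2) is

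$$(S-Y)^++\max\{0,-S,\min\{Y,S\}\}=|S|.$$

Lemma 2.2 gives $\alpha_N(\varepsilon)\le1$ for all $N$ and $\varepsilon$.

**Example 4.** One biactive constraint also destroys the gap. Fix $0<\beta\le1$, and use $\theta(x)=x^{1/\beta}$ in (3.8). For $(x,y,s)\in R^3$, let

$$g=\varphi(x)+xy-2s,\qquad h=x,\qquad G=s-xy,\qquad H=s.$$

These functions have Lipschitz gradients. We show that there are $c_1,c_2>0$ such that, for each $\varepsilon\in(0,\frac12]$,

$$c_1N^\beta\le\alpha_N(\varepsilon)\le c_2N^\beta\qquad\text{for all large }N.$$

Put $S=\sum x_j$, $\Phi=\sum\varphi(x_j)$, $Y=\sum x_jy_j$ and $Z=\sum s_j$. The residual is

$$|S|+(\Phi+Y-2Z)^++\operatorname{dist}(Z,[0,Y^+]).$$

*Upper bound.* Start near a point of $X_N\cap B_\varepsilon^N$, with residual $\rho$. Subtract $S$ from $x_1$. The new residual is $\rho_1\le(1+\ell)\rho$, where $\ell$ is a Lipschitz constant of $F$ on $B_{1/2}$ with values measured in the $l_1$-norm. Since

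$$\Phi-|Y|=(\Phi+Y-2Z)+2(Z-Y^+),$$

we have $e:=(\Phi-|Y|)^+\le2\rho_1$.

If $e>0$, Lemma 3.2 gives an index $i$ with $x_i\ge N^{-\beta}$. Change $y_i$ by $\pm e/x_i$ so that $|Y|$ increases by $e$. In either case we now have $S=0$, $\Phi\le|Y|$, and residual at most $5\rho_1$.

The feasible values of $Z$ then form the nonempty interval $[\max\{0,(\Phi+Y)/2\},Y^+]$. We reach it by moving $s_1$ by at most $5\rho_1$. The total displacement is at most $\rho+(2N^\beta+5)\rho_1$, and Lemma 2.2 gives the upper bound.

*Lower bound.* Let $N>3$ and $t=(3/N)^\beta$. Put $x_1=t$ and $x_j=-t/(N-1)$ for $j\ge2$. Then

$$0<\Phi=t^2\Big(\frac3N-\frac1{N-1}\Big)\le t^2.$$

Put $y_1=\Phi/t$ and $s_1=\Phi$, and let all other $y_j,s_j$ be zero. This point has $Y=Z=\Phi$, is feasible, and lies in $B_\varepsilon^N$ for large $N$.

Nearby feasible points have $Z>0$. They therefore satisfy $\Phi+Y\le2Z\le2Y$. So our point is a local minimizer of the separable objective

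$$Y-\Phi=\sum_j\big(x_jy_j-\varphi(x_j)\big).$$

Each summand has gradient of norm at most $(4+1/\beta)t$ there.

Now lower $y_1$ by $\eta/t$ and $s_1$ by $\eta$, for small $\eta>0$. The objective drops by $\eta$, and the residual becomes $\eta$. Exactness for this objective thus requires $\alpha\ge1$. After normalizing the objective, we obtain

$$\alpha_N(\varepsilon)\ge\frac1{(4+1/\beta)t}=\frac{N^\beta}{3^\beta(4+1/\beta)}.$$

For $\beta<1$, Theorem 3.3 shows that no system with Lipschitz gradients and without biactive constraints has this growth on all small neighborhoods.

## References

1. T. Hoheisel, C. Kanzow, J. V. Outrata. "Exact penalty results for mathematical programs with vanishing constraints," *Nonlinear Analysis*, vol. 72, no. 5, pp. 2514–2526, 2010.
2. Q. Hu, H. Zhang, Y. Chen, M. Tang. "An improved exact penalty result for mathematical programs with vanishing constraints."
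3. D. P. Bertsekas, A. E. Ozdaglar. "Pseudonormality and a Lagrange multiplier theory for constrained optimization," *Journal of Optimization Theory and Applications*, vol. 114, no. 2, pp. 287–343, 2002.
4. C. Kanzow, A. Schwartz. "Mathematical programs with equilibrium constraints: enhanced Fritz John-conditions, new constraint qualifications, and improved exact penalty results," *SIAM Journal on Optimization*, vol. 20, no. 5, pp. 2730–2753, 2010.
5. T. Nath, A. Khare. "On an exact penalty result and new constraint qualifications for mathematical programs with vanishing constraints," arXiv:1806.00632, 2018.
6. K. Bai, J. J. Ye, J. Zhang. "Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity," *SIAM Journal on Optimization*, vol. 29, 2019.
7. M. Benko, M. Červinka, T. Hoheisel. "Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs," arXiv:1906.08337, 2019.
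8. M. V. Dolgopolik. "A unifying theory of exactness of linear penalty functions," arXiv:1802.00404.
9. I. V. Konnov. "Exact penalties for decomposable optimization problems," arXiv:2010.00630, 2020.
10. R. T. Rockafellar, R. J.-B. Wets. "Variational Analysis," Springer, Berlin, 1998.
11. F. H. Clarke. "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
12. H. Federer. "Curvature measures," *Transactions of the American Mathematical Society*, vol. 93, pp. 418–491, 1959.
13. J. J. Moreau. "Evolution problem associated with a moving convex set in a Hilbert space," *Journal of Differential Equations*, vol. 26, pp. 347–374, 1977.
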